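\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\wt}{\operatorname{wt}}
\newcommand{\BOX}{\operatorname{BOX}}
\newcommand{\ibounds}{bounds($\mathcal Z$)}
\newcommand{\rbounds}{bounds($\mathcal R$)}
\newcommand{\dbounds}{bounds($\mathcal D$)}

\begin{document}

\title{Bounds Consistency for a Fixed Polynomial Constraint:\\ A Complexity Dichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Finite domain solvers handle an arithmetic constraint $z=f(x_1,\ldots,x_n)$ by tightening the bounds of its variables. We determine for which fixed integer polynomials $f$ the tightest bounds can be computed efficiently, when bounds are written in binary. Enforcing \ibounds{} or \dbounds{} consistency takes polynomial time if $f$ has one of two explicit nested forms, and is NP-hard for every other $f$, of any degree and in any number of variables. The single constraint $z=x_1x_2$ is on the hard side, and for it even \rbounds{} consistency is NP-hard to enforce. All reductions are deterministic.
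\end{abstract}

\section{Introduction}

A bounds propagator narrows the interval of each variable of a constraint until both of its ends have a support. Choi, Harvey, Lee \& Stuckey~\cite{choi} distinguished three meanings of support, giving \dbounds{}, \ibounds{} and \rbounds{} consistency. The first two ask for integer solutions, and are NP-complete to check on linear equations. On monotonic constraints, such as $x_1x_2\le x_3$ over positive domains, all three agree.

This leaves open which arithmetic constraints have an efficient propagator with integer supports. The hardness of linear equations depends on their unbounded length. It says nothing about a primitive such as $z=x_1x_2$, which is fixed when the solver is written and whose only input is a domain.

We answer the question for all constraints $z=f(x_1,\ldots,x_n)$ with $f$ a fixed integer polynomial and bounds written in binary. Enforcing \ibounds{} or \dbounds{} consistency takes polynomial time when $f$ is \emph{nested} (Definition~\ref{def:nested}), and is NP-hard otherwise. Degree does not determine the answer: $x_1+(x_2+x_1^2)^2$ is tractable, while $x_1x_2$ and $x_1^2+x_2^2$ are hard. When $f$ is monotone in each variable on each orthant, the hardness extends to \rbounds{} consistency.

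\section{Background}

A \emph{domain} gives each variable a finite union of integer ranges, with end points in binary. It is \emph{bounds consistent} for a constraint if the least and greatest values of each variable extend to solutions. The other variables take their values in their domains for \dbounds{} consistency, among the integers between their bounds for \ibounds{} consistency, and among the reals between their bounds for \rbounds{} consistency~\cite{choi}. To \emph{enforce} a consistency is to compute the largest consistent subdomain, or to report that there is no nonempty one.

\begin{defn}
Fix $f\in\Q[x_1,\ldots,x_n]$. An instance of $\BOX(f)$ consists of integers $l_i,u_i$ and rationals $A,B$. It asks whether some $x\in\Z^n$ has $l_i\le x_i\le u_i$ for all $i$ and $A\le f(x)\le B$. We call $f$ \emph{hard} if this problem is NP-complete under many-one reductions, even when $l_i=u_i$ for all but two indices.
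\end{defn}

\begin{proposition}\label{prop:box}
Let $f$ have integer coefficients. Enforcing \ibounds{} or \dbounds{} consistency on $z=f(x)$ takes polynomial time if $\BOX(f)$ is in P, and is NP-hard if $f$ is hard.
\end{proposition}
\begin{proof}
On a product of ranges, enforcement fails iff there is no integer solution. This gives the second claim. For the first, binary search finds the extreme values of each variable over the solutions in a product of ranges. For \dbounds{} consistency, do this on each of the polynomially many products that make up the domain. For \ibounds{} consistency, do it on the smallest product containing the domain, tighten the domain, and repeat while some new bound falls in a hole. Each repetition follows the deletion of a whole range.
\end{proof}

A \emph{face} of $f$ is the polynomial obtained by fixing all but two variables $x,x'$ at integers. A \emph{coordinate pair} is a pair $(u,w)$ with $\Q[u,w]=\Q[x,x']$, and its members are \emph{coordinates}. A polynomial in two variables is \emph{flat} if it equals $h(p)$, with $h$ univariate and $p$ a coordinate.

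Given positive rational weights on the variables, the \emph{leading form} $\bar p$ is the sum of the terms of $p$ of greatest weight. By \emph{slope} $\rho$ we mean $\wt u=1$ and $\wt w=\rho$. The next lemma is classical (see van den Essen~\cite{essen}).

\begin{lemma}\label{lem:forms}
In any coordinate pair and at any slope $\rho$, the leading form of a nonconstant flat polynomial is a constant times a power of $u$, of $w$, of $w+\theta u^\rho$ with $\rho\in\Z$, or of $w^{1/\rho}+\theta u$ with $1/\rho\in\Z$.
\end{lemma}
\begin{proof}
It suffices to treat a coordinate $p$. The derivation $p_u\partial_w-p_w\partial_u$ is locally nilpotent, hence so is its leading part $\bar p_u\partial_w-\bar p_w\partial_u$. By Rentschler's theorem~\cite{rentschler}, the kernel of a nonzero locally nilpotent derivation of $\Q[u,w]$ is $\Q[v]$ for a coordinate $v$. Here the kernel contains $\bar p$ and is graded, so $v$ can be taken homogeneous for the weights. A coordinate has a nonzero linear term, so $v$ has one of the listed shapes.
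\end{proof}

A polynomial of degree $e\ge1$ in $w$ is \emph{centred} if the coefficient of $w^e$ is constant and that of $w^{e-1}$ is zero. Given the first condition, a substitution $w\mapsto w+r(u)$ achieves the second. We use three consequences of Lemma~\ref{lem:forms}.
\begin{itemize}
\item[(F1)] A flat polynomial that involves $w$ has a constant leading coefficient in $w$.
\item[(F2)] Let a centred flat polynomial involve $u$. At the largest slope where its leading form is not a multiple of $w^e$, that form is a multiple of $(w^k+\theta u)^{e/k}$ with $k\ge2$ and $\theta\ne0$. We call it the \emph{edge}.
\item[(F3)] Let two different forms from the lemma, at the same slope $\rho$, contain the same term $cw^e$. Then the term of least $u$-degree in their difference is a multiple of $u^\rho w^{e-1}$ or of $uw^{e-1/\rho}$.
\end{itemize}

\section{The Dichotomy}

\begin{defn}\label{def:nested}
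A \emph{chain} is an operation
\[
C(v)=h_k\bigl(\lambda_ky_k+h_{k-1}(\cdots+h_1(\lambda_1y_1+h_0(v))\cdots)\bigr),\qquad k\ge0,
\]
with rational $\lambda_i$, univariate rational polynomials $h_i$, and variables $y_i$ called its \emph{links}. A polynomial is \emph{nested} if it has one of the forms
\[
C\bigl(p(\ell,m)\bigr)\qquad\text{or}\qquad C\bigl(\ell+C'(m+r(\ell))\bigr).
\]
Here $\ell$ and $m$ are linear forms, $p$ is a coordinate and $r$ is univariate. The links of the chains $C,C'$ are all distinct and do not occur in $\ell$ or $m$.
\end{defn}

\begin{theorem}\label{thm:main}
If $f\in\Q[x_1,\ldots,x_n]$ is nested then $\BOX(f)$ is in P. Otherwise $f$ is hard. Hence, for fixed $f$ with integer coefficients, enforcing \ibounds{} or \dbounds{} consistency on $z=f(x)$ takes polynomial time if $f$ is nested, and is NP-hard if it is not.
\end{theorem}

Section~\ref{sec:easy} gives the algorithms. Section~\ref{sec:hard} identifies two sources of hardness. Section~\ref{sec:structure} uses them to show that every polynomial that is not hard is nested.

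\begin{corollary}\label{cor:top}
If $f$ is nonconstant and its part of highest total degree is not a constant times a power of a linear form, then $f$ is hard.
\end{corollary}
\begin{proof}
Consider the polynomials that are constant or have such a highest part. They include $p(\ell,m)$ by Lemma~\ref{lem:forms}. They are closed under applying univariate polynomials and adding linear forms. So they include all nested polynomials.
\end{proof}

\begin{example}
A quadratic polynomial is nested iff its quadratic part is a multiple of a square. Thus $x_1x_2$ and $x_1^2+x_2^2$ are hard. So is $(x_1-x_2-x_3)^2-4x_2x_3$, although all of its faces are flat. The polynomials $x_1+(x_2+x_1^2)^2$ and $x_1+(x_2+(x_1+x_3)^2)^2$ are nested.
\end{example}

Allowing real supports need not help, because the bounds themselves must still be integers.

\begin{proposition}\label{prop:real}
Let $f\in\Z[x_1,\ldots,x_n]$ not be nested. Suppose that, for each closed orthant and each variable, $f$ is nondecreasing or nonincreasing in that variable throughout the orthant. Then enforcing \rbounds{} consistency on $z=f(x)$ is NP-hard under Turing reductions. This applies to $x_1x_2$ and $x_1^2+x_2^2$.
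\end{proposition}
\begin{proof}
Take an instance of $\BOX(f)$ with two free variables $x,x'$, and split it by their signs into at most four parts. On one part we may assume, after reflections, that $f$ is nondecreasing in both. An integer solution is itself a consistent subdomain.

Conversely, take a nonempty \rbounds{} consistent subdomain, with lower bound $l$ for $x$, upper bound $u'$ for $x'$, and bounds $A,B$ for $z$. The support of $l$ gives $f(l,u')\ge A$, and the support of $u'$ gives $f(l,u')\le B$. So $(l,u')$ is an integer solution.
\end{proof}

\section{Tractable Constraints}\label{sec:easy}

In this section \emph{few} means bounded in terms of the fixed data. A polynomial inequality of bounded degree in one integer variable defines a union of few ranges, computable in polynomial time. We can therefore impose one by splitting into few subproblems.

\begin{lemma}\label{lem:cycle}
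Let $v_0,\ldots,v_k$ be integer variables in prescribed classes modulo $M$, and put $v_{-1}=v_k$. Consider bounds $v_i\ge E(v_{i-1})$ and $v_i\le E(v_{i-1})$, with polynomials $E\in M^{-1}\Z[t]$ given as input, including a constant lower and upper bound for each variable. If $k$, $M$, the degrees and the number of bounds are fixed, satisfiability is in P.
\end{lemma}
\begin{proof}
We use induction on $k$. The case $k=0$ is univariate, so let $k\ge1$.

Put $M_k=M$ and $M_{i-1}=MM_i$, and fix the class of each $v_i$ modulo $M_i$. For $i\ge1$, each bound on $v_i$ is then constant modulo $M_i$. Round its constant term so that its values lie in the class of $v_i$. Next, for $i=k,\ldots,1$, restrict $v_{i-1}$ to a range on which no lower bound of $v_i$ exceeds an upper bound. Each allowed $v_{i-1}$ now admits a nonempty segment of values of $v_i$, with ends of the form $E(v_{i-1})$.

Take a solution with least $v_0$, and put $v_0'=v_0-M_0$ and $J=[v_0',v_0]$. If $(v_k,v_0')$ violates a lower bound $E$, then $v_0=E(v_k)+c$ for one of few constants $c$.

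Otherwise, every point of $J$ satisfies the bounds given by $v_k$. For $i=1,\ldots,k$, let $v_i'$ be the value admitted by $v_{i-1}'$ that is nearest to $v_i$. If some $v_i'=v_i$, we obtain a solution with a smaller $v_0$. Hence $v_i'=E_i(v_{i-1}')$ for a bound $E_i$ violated by $(v_{i-1}',v_i)$. Put $P_i=E_i\circ\cdots\circ E_1$. Then $v_i\in P_i(J)$ by induction: if $v_{i-1}=P_{i-1}(\xi)$, then $v_i$ lies between $P_i(\xi)$ and $P_i(v_0')$.

Write $v_k=P_k(\xi)$ with $\xi\in J$. By minimality $(v_k',v_0')$ violates some bound $E$, which $(v_k,\xi)$ satisfies. So $E(P_k(t))-t$ is a nonzero polynomial with a root in $J$. This leaves few computable values for $v_0$.

In both cases $v_0=E'(v_k)$ for one of few computable polynomials $E'$, possibly constant. Substituting each in turn leaves a shorter cycle, with some additional inequalities and congruences on $v_k$ alone.
\end{proof}

A \emph{grid} is a finite union of cosets of a full lattice in $\Q^2$. A coordinate pair and its inverse have bounded denominators, so they map grids to grids.

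\begin{lemma}\label{lem:plane}
Fix a coordinate $p$, a grid, and finitely many rational directions. Given $A,B$ and a polygon with sides in these directions, we can decide in polynomial time whether some grid point of the polygon has $A\le p\le B$.
\end{lemma}
\begin{proof}
Suppose that the part of highest degree of $q(u,v)$ is $cv^e$. Where $|u|\le|v|$ and $|v|\ge1$, we have $q=cv^e+O(|v|^{e-1})$. So on the region $|u|\le|v|$, comparing $q$ with $b$ is equivalent to comparing $cv^e$ with $b$, except for few values of $v$. The exceptions lie at bounded distance from $0$ or from a real root of $cv^e=b$, and each gives a univariate problem.

We use induction on $\deg p$. Degree one is a fixed formula of linear integer arithmetic. Otherwise, after a linear change of variables, the highest part of $p$ is a multiple of a power of $u$. Its degree $e$ in $w$ is then less than $\deg p$. Centre $p$ by $v=w+r(u)$. By (F2), $p=H(u,v)$ where $H$ has degree $e$ and highest part $cv^e$. In particular $\deg r\ge2$.

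On the region $|u|\le|v|$, replace $A\le H\le B$ by ranges for $v$. Each side of the polygon bounds $u$ by a constant or $v$ by a polynomial in $u$, so Lemma~\ref{lem:cycle} applies.

On the region $|v|\le|u|$, the left side of each inequality $\alpha u+\beta(v-r(u))\le b$ has a multiple of a power of $u$ as its highest part. So the polygon can be replaced by ranges for $u$, and the induction hypothesis applies to $H$.
\end{proof}

\begin{proposition}\label{prop:easy}
If $f$ is nested then $\BOX(f)$ is in P.
\end{proposition}
\begin{proof}
We allow each variable to be restricted to a class modulo a fixed number, and first remove the outer chain. An interval for $h(g)$ amounts to few intervals for $g$. For $\lambda y+g$, let $\lambda y$ run from $\alpha$ to $\beta$ in steps of $\Delta$. Fix the classes of the variables of $g$ so that $g$ is constant modulo $\Delta$, and round $A,B$ inwards to the class of $\lambda y+g$. A suitable $y$ then exists iff $A\le B$ and $A-\beta\le g\le B-\alpha$.

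Linear integer arithmetic has quantifier elimination when congruences are allowed~\cite{presburger}. Applying it once, with the bounds as parameters, describes the possible values of $(\ell,m)$ as a union of few sets. Each is a grid intersected with a polygon whose sides have fixed directions. Lemma~\ref{lem:plane} now handles $p(\ell,m)$.

For $\ell+C'(m+r(\ell))$, put $v_0=\ell$, $v_1=m+r(\ell)$ and $v_{i+1}=\lambda_iy_i+h_{i-1}(v_i)$. The polygon bounds $v_0$ by constants and $v_1$ by polynomials in $v_0$. The range of $y_i$ bounds $v_{i+1}$ by polynomials in $v_i$. The condition $A\le v_0+h_k(v_{k+1})\le B$ closes the cycle. After scaling and fixing residue classes, Lemma~\ref{lem:cycle} applies.
\end{proof}

\section{Hard Constraints}\label{sec:hard}

We choose a thin band $A\le f\le B$ which, in suitable coordinates, follows a prescribed parabola. Its integer points then solve a quadratic congruence. A box may meet several arcs of the band, so we need hardness for several congruences at once. The next proof adapts that of Manders \& Adleman~\cite{ma}.

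\begin{lemma}\label{lem:source}
Fix finitely many $q_1,q_2,\ldots\in\Q[s]$ of degree two, and a positive integer $M$. From an instance of PARTITION we can compute in polynomial time positive integers $b,T$ and a rational $a$, whose denominator divides a number depending only on $q_1$, such that:
\begin{itemize}
\item for a yes instance, $q_1(s)-a\in Mb\Z$ for some $s\in M\Z$ with $|s|\le T$;
\item for a no instance, $q_i(s)-a\notin M^{-1}b\Z$ for all $i$ and all $s\in M^{-1}\Z$ with $|s|\le MT$.
\end{itemize}
\end{lemma}
\begin{proof}
Applying one affine map to the values of all $q_i$, and enlarging $M$, we may assume that $q_1=(s+\mu)^2$. Write $q_i=\lambda_i(s+\mu_i)^2+\nu_i$. All primes below are distinct and at least $7$. None divides $M$, or the numerator or denominator of a nonzero $\lambda_i$, $\mu_i$ or $\nu_i$.

Call $i$ \emph{foreign} if $\nu_i\ne0$ or $\lambda_i$ is not a rational square. For each foreign $i$, choose a prime and a residue $r$ for which $(r^2-\nu_i)/\lambda_i$ is a quadratic nonresidue. If $\nu_i\ne0$, any prime works, since the Legendre symbols of $r^2-\nu_i$ sum to $-1$. If $\nu_i=0$, take one of the infinitely many primes for which $\lambda_i$ is a nonresidue. Combine these choices into one residue $r$ modulo the product $\Pi$ of the primes. Then $q_i(s)\equiv r^2\pmod\Pi$ is unsolvable for every foreign $i$.

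The instance gives positive integers $c_0,\ldots,c_n$ and asks whether $c_0\pm c_1\pm\cdots\pm c_n=0$ for some signs. Take a prime power $W>\sum c_j$, further primes $p_0,\ldots,p_n$, and $K=\prod p_j^E$. Let $M'$ be $M$ times the denominator of $\mu$. By the Chinese remainder theorem, choose $\theta_0\in\mu+M'\Z$ and $\theta_1,\ldots,\theta_n\in M'\Z$ such that $\theta_0\equiv r$ and $\theta_1\equiv\cdots\equiv\theta_n\equiv0$ modulo $\Pi$, and
\[
\theta_j\equiv c_j \ (\mathrm{mod}\ W),\qquad
\theta_j\equiv1\ (\mathrm{mod}\ p_j),\qquad
\theta_j\equiv0\ (\mathrm{mod}\ K/p_j^E).
\]
We can take $|\theta_j|=O(WK/p_j^{E-1})$. Put $T=\lceil|\mu|+\sum|\theta_j|\rceil$. A polynomially bounded $E$ makes $K/T$ exceed any prescribed constant. Let $b=\Pi W^2K$, and choose $a\in\mu^2+M\Z$ congruent to $r^2$ modulo $\Pi$, to $0$ modulo $W^2$, and to $(\sum\theta_j)^2$ modulo $K$.

Given signs that solve the instance, put $\tau=\theta_0\pm\theta_1\pm\cdots\pm\theta_n$ with these signs. Then $\tau^2\equiv a\pmod b$ and $\tau^2-a\in M\Z$, so $s=\tau-\mu$ is as required.

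Conversely, let $q_i(s)\equiv a\pmod b$ with $s\in M^{-1}\Z$ and $|s|\le MT$. Then $i$ is not foreign, so $q_i(s)=\tau^2$, where $\tau$ has bounded denominator and $|\tau|=O(T)$. Modulo each $p_j^E$ we have $\tau\equiv\pm\theta_j$. Hence $\tau\equiv\sum\pm\theta_j\pmod K$, and equality holds because $K/T$ is large. Finally $\tau\equiv0\pmod W$ gives $\sum\pm c_j=0$.
\end{proof}

Let $\Phi\in\Q[x,x',L]$ arise from $f$ by keeping two variables and replacing each other variable by an integer, or by a rational multiple of a positive power of $L$. A \emph{chart} is a pair $(t,y)$ with $\Q[t,y,L]=\Q[x,x',L]$.

\begin{defn}
A \emph{window} consists of functions
\[
F=(x-X_0(L))/L^\sigma,\qquad G=(\Phi-A_0(L))/L^\nu,
\]
with $X_0,A_0\in\Q[L]$ and $\sigma,\nu\in\Z$, integers $N\ge1$, $m\ge2$ and $\omega>4m$, a rational $\xi\ne0$, and a nonempty finite list of charts with rational base points. We require the following.
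\begin{itemize}
\item[(W1)] In each chart, $F$ and $G$ are polynomials in $\zeta=t/L^\omega$, $\eta=y/L^m$ and $1/L$. At $1/L=0$ they equal $\kappa\zeta^N$ and $\kappa'\eta-\kappa''\zeta^m$, with nonzero constants depending on the chart. At the base point these two expressions equal $\xi$ and $0$.
\item[(W2)] For large $L$ and $(\xi',\varepsilon)$ near $(\xi,0)$, the only real solutions of $F=\xi'$, $G=\varepsilon$ are those given by the implicit function theorem near the base points.
\end{itemize}
\end{defn}

\begin{example}
For $\Phi=xx'$, put $x=R+t$ and $x'=R-t+y$, where $R=L^{16}$. Then $\Phi-R^2=Ry-t^2+ty$. With $\omega=9$ and $m=2$ we obtain a window with $F=\zeta$, $G=\eta-\zeta^2+\zeta\eta/L^7$, and base point $(1,1)$.
\end{example}

\begin{lemma}\label{lem:window}
If $f$ has a window then $f$ is hard.
\end{lemma}
\begin{proof}
Fix a chart. Near its base point, solve $G=\varepsilon$ as $\zeta=Z(\eta,\varepsilon,1/L)$, a convergent power series with rational coefficients. We have $Z(\eta,\varepsilon,0)^m=(\kappa'\eta-\varepsilon)/\kappa''$. Since $m\ge2$, the derivatives $Z_\eta$, $Z_\varepsilon$ and $Z_{\varepsilon\eta\eta}$ are nonzero at the base point.

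After substituting $Z$, the function $F$ has a nonzero derivative in $\eta$. Let $\eta(1/L)$ solve $F=\xi$ at $\varepsilon=0$, and let $s$ be $y$ minus the polynomial part of $L^m\eta(1/L)$. Consider the levels
\[
\varepsilon=L^{-\omega}(L^{2m}/b+\alpha),
\]
where $b$ is a positive integer and $\alpha$ is real. When $b,|\alpha|,|s|\le B$, write $o(1)$ for $O(B^{O(1)}/L)$. Taylor expansion gives
\begin{equation}\label{eq:taylor}
F=\xi+L^{-m}(cs+o(1)),\qquad t=P(s,L)+Q(s,L)/b+c'\alpha+o(1),
\end{equation}
with $c,c'\ne0$. Here $P$ and $Q$ are the polynomial parts in $L$ of $L^\omega Z$ and $L^{2m}Z_\varepsilon$ at $\varepsilon=0$. The terms of second order in $\varepsilon$ are $o(1)$ because $\omega>4m$. The variable $s$ enters through $s/L^m$, so the polynomial $q(s)=Q(s,0)/c'$ has degree exactly two.

Take $L=bL'$ and put $\tau=t-P(s,L)-(Q(s,L)-Q(s,0))/b$. The level curve becomes
\begin{equation}\label{eq:parabola}
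\tau=c'\bigl(q(s)/b+\alpha\bigr)+o(1).
\end{equation}
The map $(x,x')\mapsto(s,\tau)$ and its inverse are fixed rational polynomials in their arguments and in $L,L'$. So $s$ and $\tau$ have bounded denominators at integer points. Let $(s_0,\tau_0)$ be the image of the origin in the first chart at $L=L'=0$. There is a fixed $M_1$ such that, whenever $M_1\mid L'$, every point of $(s_0,\tau_0)+M_1\Z^2$ comes from an integer point. Translate $s$ in this chart so that $s_0=0$.

Let $q_i$ and $c_i'$ belong to the $i$th chart. Choose a large constant $C$, and then a fixed $M$ that is sufficiently large and divisible. Obtain $a,b,T$ from Lemma~\ref{lem:source}. Our instance requires $|F-\xi|\le CTL^{-m}$, and requires that $G$ be a level with
\[
|\alpha-\tau_0/c_1'+a/b|\le 1/(2Mb).
\]
These conditions are a range for $x$ and an interval for $f$. Give $x'$ a range of size $L^{O(1)}$ that contains all their real solutions. Take $L'$ to be a multiple of $M$, of polynomial bit length, so large that the errors $o(1)$ are negligible against $1/(Mb)$. The remaining variables then have integer values.

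For a yes instance, take $s$ from Lemma~\ref{lem:source} and $\tau=\tau_0+c_1'(q_1(s)-a)/b$. This is an integer point of the first chart. At the two extreme values of $\alpha$, the curve~\eqref{eq:parabola} passes on opposite sides of it. So it lies on an allowed level, and by~\eqref{eq:taylor} it is in the box.

Conversely, by (W2) an integer solution lies near the base point of some chart $i$. There $|s|=O(T)$, because $F$ has a nonzero derivative in $\eta$. By~\eqref{eq:parabola}, the number $(q_i(s)-a)/b$ is at distance less than $1/(Mb)$ from $M^{-1}\Z$. It belongs to $(Mb)^{-1}\Z$, so it belongs to $M^{-1}\Z$. Hence the PARTITION instance is a yes instance.
\end{proof}

We find windows by removing the polynomial part from the expansion of a level curve. Below, $R$ is an indeterminate of weight $1$.

Let $g\in\Q[t,v,R]$. Suppose that for $\wt t=\varrho>0$ and $\wt v=h>0$, its leading form at $R=1$ is $\Gamma(t,v)$, with $\Gamma(0,0)=0\ne\Gamma_v(0,0)$. The formal implicit function theorem gives a root
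\[
v=\varphi=\sum_{i\ge0,\ j\in\Z}\varphi_{ij}t^iR^j
\]
whose terms have weight at most $h$. Those of weight $h$ form the branch of $\Gamma=0$ through the origin. Let $\varphi^+$ be the polynomial formed by the terms with $j\ge0$, and put $y=v-\varphi^+$.

\begin{lemma}\label{lem:zoom}
Suppose that some term of $\varphi$ with $j<0<i$ has $-j/i<\varrho$. Then this ratio has a minimum $\varsigma$ over the terms with $j<0<i$, and there is a largest $i=m$ attaining it. For small $\delta>0$, $\wt t=\varsigma+\delta$ and $\wt y=m\delta$, the leading form of $g$ is a monomial in $R$ times $y-\varphi_{m,-m\varsigma}t^mR^{-m\varsigma}$.
\end{lemma}
\begin{proof}
We have $-j/i\ge\varrho-h/i$, so only finitely many terms have a ratio below any given number less than $\varrho$. This gives $\varsigma$ and $m$, and identifies the leading form of $v-\varphi$ for small $\delta$. Write $g=(v-\varphi)U$. At the new weights $\wt t<\varrho$ and $\wt v<h$, so the leading form of $U$ is $\Gamma_v(0,0)$ times a power of $R$.
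\end{proof}

We apply this to $g=\Phi-A_0$, with $R=L^{1/\delta}$, where $1/\delta$ is a large multiple of the denominator of $\varsigma$. If $m\ge2$, then $G$ has the form required by (W1), with $\omega=\varsigma/\delta+1$.

\begin{proposition}\label{prop:hard}
\begin{itemize}
\item[(i)] If some face of $f$ is not flat, then $f$ is hard.
\item[(ii)] Let $f=g(y,x_2,x_3)$ with $y=x_1+a(x_2,x_3)$. Suppose that for $\wt y=1$ and $\wt x_3=\kappa\ge2$, with $x_2$ treated as a coefficient, $g$ has leading form $(y^\kappa+\theta(x_2)x_3)^e$. If $\theta$ is not constant, then $f$ is hard.
\end{itemize}
\end{proposition}
\begin{proof}
We construct a window in each case, starting from a chart $(u,w)$.

Condition (W2) is always checked in the same way. Dividing $u$ and $w$ by the powers of $L$ given by their weights turns $F=\xi'$, $G=\varepsilon$ into a small perturbation of a \emph{limit system} $\bar x=\text{const}$, $\bar\Phi=\text{const}$. The real solutions of that system will be simple, and in bijection with the base points. So it suffices that the rescaled solutions stay bounded. This holds if $\bar x$ and $\bar\Phi$ are forms in $u,w$ whose only common zero is the origin. It also holds if $x=u$ and the rescaled leading coefficient of $\Phi$ in $w$ stays away from zero. One of these applies in every case below.

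\medskip\noindent\emph{A construction used three times.}
Let $\wt u=1$ and $\wt w=k$, a positive integer. Suppose that the limit system $\bar x=\xi_0$, $\bar\Phi=\alpha_0$ has real solutions $(u_i,w_i)$, all rational, at which the Jacobian and $\bar\Phi_w$ are nonzero. Put
\[
X_0=\xi_0R^{\wt x},\quad A_0=\alpha_0R^{\wt\Phi},\quad t=u-u_iR,\quad v=w-w_iR^k,
\]
and take $\varrho=1$, $h=k$. Suppose also that one integer $H\ge1$ satisfies the following at every solution:
\begin{equation}\label{eq:H}
\text{the terms of $\varphi$ involving $t$ have weight at most $H$, and }\varphi_{H+1,-1}\ne0.
\end{equation}
Then Lemma~\ref{lem:zoom} gives $\varsigma=1/(H+1)$ and $m=H+1$. At the new weights $\wt y<\wt t<1$. Since the Jacobian is nonzero, the leading form of $x-X_0$ is a nonzero multiple of $R^{\wt x-1}t$. So we have a window with $N=1$ and $\xi=1$.

\medskip\noindent\emph{Proof of (ii).}
Let $r=\deg\theta$, $x=u=x_2$ and $w=y$. Put $x_3=\gamma R^{\kappa k-r}$ with $k$ large. For rationals $p>p'>0$, let $\beta=(p^\kappa+p'^\kappa)/2$ and $V=(p^\kappa-p'^\kappa)/2$. Choose $\gamma$ so that $\bar\Phi=(w^\kappa-\beta u^r)^e$ at $R=1$. The real solutions of $u=1$, $\bar\Phi=V^e$ are simple and have $w\in\{\pm p,\pm p'\}$.

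The level curves through them are $w=\pm(\beta u^r\pm V)^{1/\kappa}$, which are not polynomials. Rescaling $u$ rescales $V/\beta$, so their derivatives of order $k+1$ at $u=1$ are nonzero for all but finitely many $p/p'$. Thus~\eqref{eq:H} holds with $H=k$.

\medskip\noindent\emph{Proof of (i).}
Let $\Phi$ be the face, and start with $(u,w)=(x,x')$. If the leading coefficient of $\Phi$ in $w$ is not constant, then for large $k$ we have $\bar\Phi=\beta u^rw^e$ with $r,e\ge1$. Use the system $u=1$, $\bar\Phi=\beta$. Its level curves are $w=\pm u^{-r/e}$, so~\eqref{eq:H} holds with $H=k$.

Otherwise, scale and centre $\Phi$. We maintain a coordinate pair $(u,w)$ and an integer $k$ such that
\[
\Phi=w^e+\sum_{j\ge2,\ i\ge0}\beta_{ij}u^iw^{e-j},
\]
with $\bar\Phi=w^e$ at slope $k$. Moreover, either $x=u$, or $\bar x$ at slope $k$ is a multiple of $(w-u^k)^{N_0}$ for some $N_0\ge1$.

As $\Phi$ is not flat, it involves $u$. Let $\varsigma_0$ be the least value of $(j-1)/i$ over its terms with $i\ge1$. If $x=u$, enlarge $k$ so that $\varsigma_0\ge1/k$.

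\emph{Case 1: $\varsigma_0<1/k$.}
Let $H\ge1$ be the greatest value of $i-(j-1)k$. For $Y$ of weight $k$, the root of $\Phi=Y^e$ near $Y$ is
\[
w=Y-\frac1e\sum_{i-(j-1)k=H}\beta_{ij}u^iY^{1-j}+(\text{terms of weight less than }H).
\]
The sum has degree greater than $H$ in $u$. So its derivative of order $H+1$ vanishes for only finitely many values of $u^k/Y$. For rationals $p>p'>0$, take the limit system that has the solution $u=p$, $w=(p^k-p'^k)/2$. All its real solutions are simple, with $u\in\{\pm p,\pm p'\}$ and $w=\pm(p^k-p'^k)/2$. For all but finitely many $p/p'$, condition~\eqref{eq:H} holds at each.

\medskip
In the other two cases we take $X_0=0$ and $A_0=R^e$, and describe a chart near $w=R$. If $e$ is even, replacing $R$ by $-R$ gives a second chart with the same $\varsigma$ and $m$.

\emph{Case 2: $\varsigma_0\ge1/k$ is attained by a term with $i\ge2$.}
Take $t=u$, $v=w-R$, $\varrho=\min j/i>\varsigma_0$ and $h=1$. For $\wt t=\varsigma_0$, the leading form of $\varphi$ is $-\frac1e\sum\beta_{ij}t^iR^{1-j}$, summed over the terms attaining $\varsigma_0$. So $\varsigma=\varsigma_0$ and $m\ge2$.

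\emph{Case 3: $\varsigma_0\ge1/k$ is attained only by $\beta uw^{e-\kappa}$, where $\kappa=\varsigma_0+1$.}
Take $t=w-R$, $v=u$,
\[
\varrho=\min\Bigl(1,\ \min_{i\ge2,\ \beta_{ij}\ne0}\frac{j-1-i\varsigma_0}{i-1}\Bigr),\qquad h=\varsigma_0+\varrho.
\]
If the branch $v(t)$ of $\Gamma=0$ is not a polynomial, then $\varphi$ has terms $t^iR^{h-i\varrho}$ with arbitrarily large $i$. Hence $\varsigma<\varrho\le1$, which forces $m\ge2$. If $\varrho<1$ this is always so, since $\Gamma$ is $et$ plus a nonlinear polynomial in $v$.

Suppose that $\varrho=1$ and $v(t)$ is a polynomial. Then $\Gamma=\Psi(v,1+t)-1$, where $\Psi$ is the leading form of $\Phi$ at slope $1/\kappa$. The element $\psi=Y^\kappa v(w/Y-1)$ of $\Q[w,Y^{\pm1}]$ satisfies $\Psi(\psi,w)=Y^e$. Differentiating in $Y$ shows that $\psi_Y$ is a unit, hence by homogeneity a multiple of $Y^{\kappa-1}$. Since $\psi$ vanishes at $w=Y$, we get $\psi=(Y^\kappa-w^\kappa)/\theta$ for a constant $\theta$. Therefore $\Psi=(w^\kappa+\theta u)^{e/\kappa}$.

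In this situation, replace $(u,w)$ by $(w,w^\kappa+\theta u)$, centre $\Phi$, and replace $k$ by $\kappa$. Our invariant holds again with a smaller $e$, so this can happen only finitely often.

\medskip
It remains to examine $x$ in Cases 2 and 3, at the weights of Lemma~\ref{lem:zoom}. The leading form of $u$ is $t$ in Case 2, and $-(e/\beta)(\pm R)^{\varsigma_0}t$ in Case 3. Thus $\wt u>1/k$, while $\wt w=1$. In terms of $u$ and $w$, the form $\bar x$ is therefore a multiple of some $u^N$. Also $\bar\Phi=w^e$, because $\wt t<\varrho$. So $F$ has the form in (W1), with constants that differ between the charts at most in sign. Take $\xi$ to be the constant of the first chart. The base points have $\zeta=\pm1$, as the signs allow, and correspond to all real solutions of the limit system. This completes the window.
\end{proof}

Propositions~\ref{prop:easy} and~\ref{prop:hard}(i) already settle the case of two variables: flat polynomials are tractable and all others are hard.

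\section{Conditions for Tractability}\label{sec:structure}

To treat more variables we compare different faces. A \emph{straightening step} simplifies a leading form at slope $\rho$. For a power of $w+\theta u^\rho$, it replaces $w$ by this binomial. For a power of $w^\kappa+\theta u$ with $\kappa\ge2$, it replaces $(u,w)$ by $(w,w^\kappa+\theta u)$ and the slope by $\kappa$.

In both cases the form becomes a multiple of a power of $w$. A polynomial whose leading form was a multiple of $u^N$ has, at all slopes below the new one, a multiple of $u^N$ or $u^{\kappa N}$ respectively as its leading form. Alternately lowering the slope and straightening a given polynomial must terminate, since either its degree in $w$ or the integer slope decreases.

\begin{lemma}\label{lem:rigid}
Let $p,p'$ be flat, with the same leading form $cw^e$ at slope $\rho_0$. Suppose that at all smaller slopes the leading form of $D$ is a multiple of $u^N$, where $N\ge\max(2,\rho_0)$. If $D$ divides $p-p'$, then $p=p'$.
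\end{lemma}
\begin{proof}
If $p,p'\in\Q[w]$ the claim holds, because $D$ involves $u$. Otherwise, take the largest slope at which one of their leading forms changes. There $\bar p-\bar p'$ is either zero or the leading form of $p-p'$, so it is divisible by $u^N$. By (F3) it is zero. A common straightening step restores the hypotheses, and we repeat.
\end{proof}

For a linear form $\ell$, call a polynomial $a$ \emph{$\ell$-compatible} if it can be written as $q(s)$ on each face where $\ell$ is not constant. Here $q$ is univariate, and either $s=\ell$, or $s=m+r(\ell)$ for a linear form $m$ independent of $\ell$ on that face.

\begin{proposition}\label{prop:step}
Let $f$ involve all of $x_1,\ldots,x_n$, where $n\ge2$, and let $x_1$ have the least degree $d$. If $f$ is not hard, then
\[
f=G(y,\ell),\qquad y=x_1+a,
\]
where $\ell$ is a linear form in $x_2,\ldots,x_n$, and $a\in\Q[x_2,\ldots,x_n]$ involves all these variables and is not hard.

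If $\ell\ne0$, then $G$ is flat, its edge is a multiple of $(y^k+\ell)^{d/k}$ with $k\ge2$, and $a$ is $\ell$-compatible. If moreover $G$ is not of the form $h(\ell+P(y))$, then $q$ is linear whenever $s\ne\ell$.
\end{proposition}
\begin{proof}
\emph{Step 1: centring.}
All faces of $f$ are flat. By (F1), its leading coefficient in each variable is constant. Scale and centre in $x_1$, obtaining
\[
f=g(y,x_2,\ldots,x_n)=y^d+\sum_{\mu\ge2}b_\mu y^{d-\mu},\qquad y=x_1+a.
\]
The values of $a$ lie in some $M^{-1}\Z$. Given an instance of $\BOX(a)$, round $A,B$ inwards to this set, and fix $x_1$ at a large integer $c$ of polynomial bit length. Then $A\le a\le B$ iff $(c+A-\frac1{2M})^d\le f\le(c+B+\frac1{2M})^d$. So $a$ is not hard.

Define the \emph{index} of $x_j$ as $k_j=\min_\mu\mu/\deg_{x_j}b_\mu$, over those $b_\mu$ that involve $x_j$, with $k_j=\infty$ if there are none. If it is finite, apply (F2) to the faces in $x_1,x_j$, for a Zariski dense set of values of the other variables. This shows that $k_j\ge2$ is an integer, and that the edge in $y,x_j$ is $(y^{k_j}+\theta_jx_j)^{d/k_j}$, where $\theta_j\ne0$ is a polynomial in the other variables. Proposition~\ref{prop:hard}(ii), with all but three variables fixed, shows that $\theta_j$ is constant.

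Since $\deg_{x_j}g\le d/2<\deg_{x_j}f$, the polynomial $a$ involves every $x_j$. Its leading coefficients are constant, so each of its faces involves both variables.

\emph{Step 2: equal indices.}
Let $k_i=k_j=k$ be finite, and put $X=\theta_ix_i+\theta_jx_j$. Fix the variables other than $x_1,x_i,x_j$. Restrict $g$ to $x_j=c_j$ and to $x_i=c_i$, for integers $c_i,c_j$. This gives two flat polynomials in $y,X$ with edge $(y^k+X)^{d/k}$, whose difference is divisible by $X-\theta_ic_i-\theta_jc_j$.

Lemma~\ref{lem:rigid}, with $(u,w)=(y,y^k+X)$ and $\rho_0=N=k$, shows that they are equal. Differentiating in $X$ and varying the fixed integers gives
\begin{equation}\label{eq:equal}
\theta_j\,\partial g/\partial x_i=\theta_i\,\partial g/\partial x_j.
\end{equation}

\emph{Step 3: faces with $x_1$ fixed.}
Let $i\ne j$ with $k_i\le k_j$ and $k_i$ finite. Fix all other variables, including $x_1$. Put $X'=x_j$, and put $X=\theta_ix_i$ if $k_i<k_j$ and $X=\theta_ix_i+\theta_jx_j$ otherwise. By~\eqref{eq:equal}, the indices of $X,X'$ in $g(y,X,X')$ are $k=k_i$ and some $k'$ with $k<k'\le\infty$.

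Both $y$ and $p=g(y,X,X')$ are flat polynomials in $X,X'$, and $y$ involves $X$. If $y\in\Q[X]$, then $k_i=k_j$ and we take $s=X$. Assume from now on that $y$ also involves $X'$. We claim that
\begin{equation}\label{eq:claim}
y=q(s),\qquad s=X'+r(X),\qquad \bar p=(\bar y^k+X)^{d/k},
\end{equation}
where the leading forms are for $\wt s=1$ and $\wt X=k\deg q$.

Name $X,X'$ as $u,w$ in such an order that, at some integer slope $\rho$, the form $\bar y$ is a multiple of a power of $w+\theta u^\rho$ with $\theta\ne0$. At this slope $y$ weighs at least as much as $X$ and $X'$. A term $X^\alpha X'^\beta y^{d-\mu}$ of $g$ with $\mu>0$ has $\alpha+\beta\le\mu/k+\mu/k'<\mu$. So $\bar p=\bar y^d$. After straightening, the following hold for some $\rho_0,e,N,N'$:
\begin{itemize}
\item at slope $\rho_0$, the form $\bar y$ is a multiple of $w^e$, and $\bar p=\bar y^d$;
\item below $\rho_0$, the forms $\bar X,\bar X'$ are multiples of $u^N,u^{N'}$, with $N+N'>\rho_0$;
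\item $N<ke\rho$ and $N'<k'e\rho$ at $\rho=\rho_0$.
\end{itemize}
Lower the slope until $\bar y$ or $\bar p$ changes, or one of the last two inequalities becomes an equality. In the latter event call the corresponding variable \emph{active}. Since $XX'$ divides $p-g(y,X,0)-g(y,0,X')+g(y,0,0)$, we have
\[
\bar p\equiv\bar y^d+\bigl[(\bar y^k+\bar X)^{d/k}-\bar y^d\bigr]
+\bigl[(\bar y^{k'}+\theta_j\bar X')^{d/k'}-\bar y^d\bigr]\pmod{u^{N+N'}},
\]
where each bracket is present only if its variable is active. If neither is active, then $\bar p=\bar y^d$ by (F3), and straightening restores the three properties. So eventually a variable is active.

If both are active, then $N<N'$. So the term of least $u$-degree in $\bar p-\bar y^d$ is a multiple of $u^Nw^{e(d-k)}$ if $X$ is active, and of $u^{N'}w^{e(d-k')}$ otherwise. As $ek\ge2$, (F3) forces this $u$-degree to be $1$. The second alternative would give $N<ke\rho<k'e\rho=1$, which is impossible. Hence $N=ke\rho=1$.

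Now $y$ has weight $1/k<1$, so $y\in\Q[w]$. Also $X$ is a multiple of $u$ plus a polynomial in $w$. Thus $(X,w)$ is a coordinate pair, and $w$ is a multiple of some $X'+r(X)$. Finally, $\bar p$ agrees with $(\bar y^k+\bar X)^{d/k}$ modulo $u^2$, so they are equal by (F3). This proves~\eqref{eq:claim}.

\emph{Step 4: unequal indices.}
Let $e=\deg q$. As a polynomial in $y$ and $X$, the restriction $g(y,X,0)$ is flat. Write it as $H(y,v)$, centred in $v=X+P(y)$, where $P$ is monic of degree $k$. Put $p'=H(q(s),v)$. In the coordinates $(u,w)=(s,v)$, both $p$ and $p'$ have leading form $v^{d/k}$ at slope $ke$.

If $k'=\infty$ then $p=p'$. Otherwise $\deg r\ge1$, and $p-p'$ is divisible by $X'=s-r(v-P(q(s)))$. Below slope $ke$, the leading form of $X'$ is a multiple of $s^N$, where now $N=ke\deg r$.

Suppose that $e\ge2$ and $H\notin\Q[v]$. By (F2), the leading form of $p'$ first changes to a power of $v^\kappa+\theta s^e$, with $\kappa\ge2$. At the largest slope where either leading form changes, the two agree modulo $s^{ke}$. By (F3), that of $p$ cannot change first. So the term of least positive $s$-degree in $\bar p$ is a multiple of $s^ev^{d/k-\kappa}$. This contradicts (F3).

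Hence $e=1$ or $H\in\Q[v]$, and in both cases $p'$ is flat. If $k'$ were finite, Lemma~\ref{lem:rigid} would give $p=p'$ for every choice of the fixed variables, including $x_1$. Then $g$ would not involve $X'$, a contradiction.

So all finite indices are equal. By~\eqref{eq:equal}, $g=G(y,\ell)$, where $\ell=\sum\theta_jx_j$ is summed over the variables of finite index. On each face above, $X$ differs from $\ell$ by a constant. The remaining claims are~\eqref{eq:claim} and the alternative that $e=1$ or $H\in\Q[v]$.
\end{proof}

\begin{lemma}\label{lem:chain}
Let $\ell\ne0$ have variable set $S$. Suppose that $a$ involves all of $S$, is $\ell$-compatible, and is not hard. Then $a=C(m+r(\ell))$, where $m$ is a linear form in $S$ and the links of $C$ are the other variables of $a$.
\end{lemma}
\begin{proof}
If $a$ has one variable there is nothing to prove. Every face of $a$ involves both its variables. On a face in $x_i\in S$ and $x_j\notin S$, compatibility gives $a=q(x_j+r(x_i))$ with $\deg r\ge1$. So $\deg_{x_i}a\ge\deg_{x_j}a$. Similarly, all variables of $S$ have the same degree. Choose a variable $x_0$ of least degree, outside $S$ if there is any variable outside $S$. Proposition~\ref{prop:step} gives $a=G'(y',\ell')$ with $y'=x_0+a'$.

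\emph{Suppose that $x_0\notin S$.}
We show that $\ell'=0$. Assume instead that $x_j$ occurs in $\ell'$. If $x_j\in S$, put $x=x_0$. Otherwise take any $x\in S$, which we may assume does not occur in $\ell'$. On a face in $x,x_j$ we have $y'=q'(s')$ with $s'=x+r'(x_j)$. This is immediate in the first case, and follows from the $\ell'$-compatibility of $a'$ in the second.

By the shape of the edge of $G'$, there is $\kappa\ge2$ such that, for $\wt s'=1$ and $\wt x_j=\kappa$, the leading form of $a$ is a multiple of a power of $s'^\kappa+\theta x_j$ with $\theta\ne0$. But $\ell$-compatibility makes $a$ a polynomial in $x+r(x_j)$ or in $x_j+r(x)$. After substituting $x=s'-r'(x_j)$, each of these has a monomial leading form. This is a contradiction.

Hence $a=h(x_0+a')$. If this is a polynomial in a coordinate $s$ on a face of $a'$, then so is $a'$. Thus $a'$ is $\ell$-compatible, and we finish by induction on the number of variables.

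\emph{Suppose that all variables are in $S$.}
Their degrees are equal, so $a'$ has degree one in each, with constant leading coefficient. Thus $y'$ is affine. If $\ell'=0$ we are done. Otherwise $G'=h(p)$ for a nonlinear coordinate $p$ whose highest part is a multiple of a power of $y'$.

Consider a face with exactly one variable in $\ell'$. There $(y',\ell')$ is an affine coordinate pair. The identity $h(p)=q(s)$ makes $p$ and $s$ affine functions of each other. So $s=m+r(\ell)$ with $\deg r\ge2$. Comparing highest parts, $y'$ is an affine function of $\ell$ on this face, and $p=\alpha\ell'+P(y')$. Such faces connect all the variables, so $y'$ is an affine function of $\ell$ globally. Hence $a$ has the required form.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Propositions~\ref{prop:box} and~\ref{prop:easy}, it remains to show that an $f$ which is not hard is nested. We use induction on the number of variables it involves. The case of at most one is clear. Otherwise write $f=G(x_1+a,\ell)$ as in Proposition~\ref{prop:step}.

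If $\ell=0$, then $a$ is nested by induction, and $f$ adds one link to its outer chain. If $\ell\ne0$, then $a=C(m+r(\ell))$ by Lemma~\ref{lem:chain}. When $G=h(\ell+P(y))$, this gives
\[
f=h\bigl(\ell+P(x_1+C(m+r(\ell)))\bigr),
\]
which has the second nested form.

For any other $G$, the last claim of Proposition~\ref{prop:step} shows that $(\ell_j\partial_i-\ell_i\partial_j)a$ is constant on every face in $x_i,x_j$. Here $\ell_i$ denotes the coefficient of $x_i$ in $\ell$. Taking $\ell_i\ne0=\ell_j$ shows that $a$ has degree one in each link, and its leading coefficients are constant. So $a$ is a linear form plus some $h(m+r(\ell))$.

If $m$ is not a multiple of $\ell$, choose $i,j$ with $(\ell_j\partial_i-\ell_i\partial_j)m\ne0$. The same condition then forces $h$ to be linear. In all cases $a=m'+r'(\ell)$ for a linear form $m'$. Therefore $f=G(x_1+m'+r'(\ell),\ell)$ is a flat polynomial in the linear forms $\ell$ and $x_1+m'$, and has the first nested form.
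\end{proof}

\section{Related Work}

Choi \emph{et al.}~\cite{choi} prove hardness for linear equations of unbounded length. Bessi\`ere~\cite{bessiere} constructs constraints of bounded arity for which \ibounds{} consistency is NP-complete to check. Apt \& Zoeteweij~\cite{apt} analyse practical rules for multiplication and other polynomial constraints on integer intervals. We know of no earlier classification of fixed polynomial constraints.

Manders \& Adleman~\cite{ma} show that solving $ax^2+by=c$ in natural numbers is NP-complete, with the coefficients as input. The Chinese remainder construction in Lemma~\ref{lem:source} is theirs. Bordeaux \emph{et al.}~\cite{bordeaux} prove that it is NP-complete to decide whether \rbounds{} propagators have a nonempty common fixpoint. Their result covers systems of linear constraints, and holds with a fixed number of variables once squaring is allowed. The corner argument in Proposition~\ref{prop:real} follows their treatment of monotone inequalities in two variables. In both works the instance is encoded in coefficients. Here there is one fixed constraint, and only its bounds vary.

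Integer polynomial minimization bounds $f$ on one side only. Del Pia \emph{et al.}~\cite{delpia} solve it in polynomial time over bounded polygons, for cubic polynomials and for homogeneous polynomials of fixed degree. So the hardness of $x_1x_2$ and $x_1^2+x_2^2$ depends on having both bounds on $z$.

When $z$ is fixed, solving $z=x_1x_2$ in a box amounts to finding a divisor in an interval. That problem is NP-hard under randomized reductions, and under deterministic ones given a conjecture on prime gaps; Nevo~\cite{nevo} gives a proof and the history. Our instances allow an interval of values for $z$, and do not settle the deterministic question. For the same reason, our results concern enforcing consistency and do not classify the problem of checking it.

Straightening is the classical Newton polygon reduction for automorphisms of the plane~\cite{essen}. Coordinates also appear as exceptional cases in the study of integer points on generic level curves~\cite{bodin}. Studying integer points near a curve through local expansions and changes of lattice basis is an established technique, used algorithmically by Elkies~\cite{elkies}.

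\section{Conclusion}

We have classified the fixed polynomial constraints $z=f(x_1,\ldots,x_n)$ by the cost of enforcing \ibounds{} and \dbounds{} consistency with bounds in binary. Unless P${}={}$NP, a polynomial time propagator exists exactly when $f$ is nested. For integer multiplication, all three notions of bounds consistency are NP-hard to enforce. The hard instances use exponentially large ranges, and the constants in the algorithms depend on $f$. A complete classification for \rbounds{} consistency remains open.

\begin{thebibliography}{99}

\bibitem{apt} K.~R. Apt and P.~Zoeteweij. An analysis of arithmetic constraints on integer intervals. \emph{Constraints}, 12, 2007. arXiv:cs/0607016.

\bibitem{bessiere} C.~Bessi\`ere. Constraint propagation. In \emph{Handbook of Constraint Programming}. Elsevier, 2006.

\bibitem{bodin} A.~Bodin. Integral points on generic fibers. arXiv:0801.1409, 2008.

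\bibitem{bordeaux} L.~Bordeaux, G.~Katsirelos, N.~Narodytska, and M.~Y. Vardi. The complexity of integer bound propagation. \emph{Journal of Artificial Intelligence Research}, 40:657--676, 2011.

\bibitem{choi} C.~W. Choi, W.~Harvey, J.~H.~M. Lee, and P.~J. Stuckey. Finite domain bounds consistency revisited. arXiv preprint, December 2004.

\bibitem{delpia} A.~Del Pia, R.~Hildebrand, R.~Weismantel, and K.~Zemmer. Minimizing cubic and homogeneous polynomials over integers in the plane. \emph{Mathematics of Operations Research}, 41, 2016. arXiv:1408.4711.

\bibitem{elkies} N.~D. Elkies. Rational points near curves and small nonzero $|x^3-y^2|$ via lattice reduction. In \emph{Algorithmic Number Theory (ANTS-IV)}, 2000.

\bibitem{essen} A.~van den Essen. \emph{Polynomial Automorphisms and the Jacobian Conjecture}. Birkh\"auser, 2000.

\bibitem{ma} K.~L. Manders and L.~Adleman. NP-complete decision problems for binary quadratics. \emph{Journal of Computer and System Sciences}, 16:168--184, 1978.

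\bibitem{nevo} E.~Nevo. Hardness of deciding flag $f$-vectors of balanced polytopes. arXiv:2612.21494, 2026, Appendix A.

\bibitem{presburger} M.~Presburger. \"Uber die Vollst\"andigkeit eines gewissen Systems der Arithmetik ganzer Zahlen, in welchem die Addition als einzige Operation hervortritt. In \emph{Comptes Rendus du I Congr\`es des Math\'ematiciens des Pays Slaves}, 1929.

\bibitem{rentschler} R.~Rentschler. Op\'erations du groupe additif sur le plan affine. \emph{Comptes Rendus de l'Acad\'emie des Sciences, Paris}, 267:384--387, 1968.

\end{thebibliography}

\end{document}
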